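# Dimension or Stability: The Minimax Rate of On-policy Statistical Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the final policy of a contextual bandit algorithm can be evaluated from the data that the algorithm collected. Consider $T$ rounds, $N$ equally likely contexts, two arms with Gaussian rewards, and action probabilities that are at least $c$ and change by at most $q$ per round. We prove that the minimax mean squared error is $\min\{N/(cT),q\}$ up to logarithmic factors, whenever $c$ is below a fixed negative power of $\log T$. The first term is attained by estimating every mean reward, and the second by a version of the cram method that needs no clipping. The lower bound covers all estimators, including those that know the algorithm and can rerun it. Without stability, the final policy can be nearly the best or nearly the worst, and no test can tell which, even after $T^{0.99}$ randomized draws from each arm. The obstruction is feedback. If actions are chosen in batches of size $B$, every algorithm can be evaluated once $cB\to\infty$, and this threshold is sharp up to logarithmic factors.

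**Key Words:** adaptive experimentation, algorithmic stability, minimax lower bound, policy evaluation

## 1 Introduction

A bandit experiment usually ends with a decision about whether to deploy the policy it has learned. That decision calls for an estimate of the policy's value, and the only data available are often those that produced the policy. Jia, Imai and Li (2024) call this problem *on-policy statistical evaluation*. Their cram method writes the final policy as a sum of updates and evaluates each update on later observations. It gives asymptotically normal estimates if action probabilities are clipped at order $t^{-\eta}$ and the updates decay faster than $1/t$.

Their result leaves open whether stability is required by the problem or only by the estimator. Cramming uses just the stored sequence of policies. An analyst who knows the algorithm could also refit it on perturbed data, cross-validate it, or compute a correction for its selection bias. Clipping supplies a growing randomized experiment within the log, and one may hope that some such method can exploit it.

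In this paper, we show that none can in the worst case. With $N$ contexts, clipping level $c$, and updates of size at most $q$, the minimax mean squared error is

$$\min\left\{\frac{N}{cT},\ q\right\}$$

up to logarithmic factors. The first term is the cost of evaluating all policies at once. The second is attained by cramming. Thus an analyst can rely on low dimension or on stability, and knowing the algorithm adds at most logarithmic factors. The result covers every clipping level $c=T^{-\eta}$ with $\eta>0$.

The lower bound comes from an algorithm that outruns its own exploration. Suppose that one arm has mean $\pm1$ on each of many small groups of contexts. Exploration is sparse, so most groups have not been tried. Each group has a much smaller *key* group, whose mean is the product of the group's sign and a hidden common sign. The algorithm learns the keys of the untried groups only. This merges those groups into a large one, whose means are known up to one sign about which the data say nothing.

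Exploration will soon reach the large group. However, keys can be read faster than exploration arrives, so merging can be repeated on ever shorter time scales. At time $T$, nearly all contexts belong to one group, and the final policy bets on its sign. For the sharp rate, the means must be small, and every group is tried many times. The algorithm then cancels the accumulated evidence by sampling until the likelihood ratio returns to one.

Section 2 formulates the problem, and Section 3 gives the two estimators. Section 4 presents the lower bounds and shows that they depend on feedback.

### Related literature

Off-policy methods for adaptive data target a fixed policy (Hadad et al., 2021; Zhan et al., 2021) or an optimal value (Whitehouse, Brunskill and Syrgkanis, 2026). Lattimore (2023) shows that adaptive designs can make even a fixed linear functional costly to estimate. With clipping and known action probabilities, however, any fixed policy can be evaluated with mean squared error $O(1/(cT))$. The difficulty studied here concerns the learned policy alone.

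The closest upper bound to ours, apart from the cram method, is that of Pardeshi, Wilder and Singh (2025). They estimate the current loss of a uniformly stable online learner with mean squared error of order $\max\{1/T,q\}$, assuming that losses are fully observed. We obtain this rate under bandit feedback, with no dependence on clipping, and give a matching lower bound.

The closest lower bounds are those of Gastpar et al. (2024a,b) and Feldman et al. (2026). They construct known algorithms whose error cannot be estimated from an i.i.d. training sample. Their examples rest on noise-free coincidences in the data, and Theorem 4 shows that no i.i.d. example exists in our model. Elder (2016) uses ambiguous posteriors to defeat restricted classes of methods in adaptive data analysis. The hardness results of Luo and Barber (2024) and Talwar (2026) limit the analyst's access to the algorithm, whereas ours do not. Chen and Andrews (2023) find a special role for the last batch in a different problem, exact conditional inference.

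Our construction borrows two ideas. The keys form a secret-sharing scheme for a monotone formula (Benaloh and Leichter, 1990). Continuing a noisy measurement until its evidence cancels is how Korotkov and Jordan (2006) undo a weak quantum measurement.

## 2 Problem formulation

The contexts $X_1,\dots,X_T$ are independent and uniform on $\{1,\dots,N\}$. After action $A_t\in\{0,1\}$, we observe

$$R_t=\mu_{A_t}(X_t)+\epsilon_t,\qquad \epsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1),\qquad |\mu_a(x)|\le1 .$$

Only $\mu$ is unknown. This is a correctly specified linear bandit with indicator features, so our lower bounds also apply to any larger model.

Let $H_t$ denote the history through round $t$. An *algorithm* is a sequence of measurable maps $H_t\mapsto\hat\pi_t$ for $t=0,\dots,T$, and $A_t$ is drawn from $\hat\pi_{t-1}(X_t,\cdot)$. The estimand is $V(\hat\pi_T)$, where

$$V(\pi)=\frac1N\sum_{x,a}\pi(x,a)\mu_a(x).$$

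We use the same formula when $\pi$ is an arbitrary function.

**Assumption 1 (Clipping).** For some $c\in(0,1/2]$, we have $\hat\pi_t(x,a)\ge c$ for all $t,x,a$.

**Assumption 2 (Stability).** For some $q\in[1/T,1]$, we have $|\hat\pi_t(x,a)-\hat\pi_{t-1}(x,a)|\le q$ for all $t,x,a$.

Assumption 2 is vacuous when $q=1$. It is uniform over contexts, while Jia, Imai and Li (2024) average over them. Our lower bounds therefore hold under the averaged definition as well.

Define the minimax risk as

$$\mathcal R_T(N,c,q)=\sup_{\text{algorithm}}\ \inf_{\widehat V}\ \sup_{\mu}\ \mathbb E\big[\{\widehat V(H_T)-V(\hat\pi_T)\}^2\big],$$

where the algorithm satisfies Assumptions 1 and 2. The estimator is chosen after the algorithm. It may be randomized and may use the algorithm's code with unlimited computation. Hence the infimum includes cross-validation, the bootstrap, and every Bayesian or selective-inference correction.

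## 3 Two evaluation methods

The first estimator evaluates all policies simultaneously.

**Definition 1 (The plug-in estimator).** Let $\widehat V_{\rm plug}=N^{-1}\sum_{x,a}\hat\pi_T(x,a)\hat\mu_a(x)$, where

$$\hat\mu_a(x)=\frac NT\sum_{t=1}^T\frac{\mathbb I(X_t=x,A_t=a)R_t}{\hat\pi_{t-1}(x,a)} .$$

The second estimator is a form of cramming. At time $t$, stability guarantees that the final policy will be at least $W_t=\max\{\hat\pi_t-q(T-t),0\}$. We telescope this guaranteed part in place of the policy itself.

**Definition 2 (The one-sided crammed estimator).** With $D_t=W_t-W_{t-1}$, let

$$\widehat V_{\rm cram}=\sum_{t=1}^{T-1}\frac{D_t(X_{t+1},A_{t+1})}{\hat\pi_t(X_{t+1},A_{t+1})}\,R_{t+1}.$$

The increments $D_t$ are nonnegative. Weight is thus never withdrawn from an arm that has become rare, which is why clipping plays no role.

**Theorem 1 (Upper bounds).** Under Assumption 1, the mean squared error of $\widehat V_{\rm plug}$ is at most $4N/(cT)$. Under Assumption 2, that of $\widehat V_{\rm cram}$ is at most $64q$.

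Appendix S1 contains the proof.

## 4 The limits of on-policy evaluation

### 4.1 The minimax rate

Our main result states that the better of these two estimators is nearly optimal.

**Theorem 2 (Minimax rate).** There is an absolute constant $T_0$ such that, for all $T\ge T_0$, $N\ge1$, $q\in[1/T,1]$, and $c\le(\log T)^{-45}$,

$$\frac{1}{(\log T)^{45}}\min\left\{\frac N{cT},q\right\}\ \le\ \mathcal R_T(N,c,q)\ \le\ 64\min\left\{\frac N{cT},q\right\}.$$

Appendix S2 contains the proof. We have not optimized the power of the logarithm.

**Corollary 1 (Polynomial regimes).** If $N=\lceil T^\nu\rceil$, $c=T^{-\eta}$, and $q=T^{-\alpha}$, with $\nu\ge0$, $\eta>0$, and $0\le\alpha\le1$, then

$$\mathcal R_T=T^{-\max\{\alpha,\ 1-\eta-\nu\}+o(1)} .$$

In particular, once $N\ge cT$, cramming is rate optimal among all estimators at every level of stability.

### 4.2 Evaluation without stability

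When $q=1$, the failure can be as large as possible. Let $V_{\max}$ and $V_{\min}$ be the values of the best and worst policies. An algorithm has *batch size* $B$ if $B$ divides $T$ and $\hat\pi_t$ changes only when $t$ is a multiple of $B$.

**Theorem 3 (Impossibility).** There is a sequence $\varepsilon_T\to0$ with the following property. Suppose that each of $cB$, $cT/N$, $1/N$, and $B/T$ is at most $(\log T)^{-45}$. Then there exist an algorithm with batch size $B$ satisfying Assumption 1, and a prior on instances with $V_{\max}-V_{\min}=1$, under which:

- (a) with probability at least $1-\varepsilon_T$, the value $V(\hat\pi_T)$ is within $\varepsilon_T$ of either $V_{\max}$ or $V_{\min}$;
- (b) every rule that guesses from $H_T$ which of the two occurs is wrong with probability at least $1/2-\varepsilon_T$;
- (c) every estimator of $V(\hat\pi_T)$ has mean squared error at least $1/4-\varepsilon_T$.

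Appendix S2 contains the proof. The arms differ in mean by exactly one at every context, so a separation condition does not help. For $B=1$ and $N=T$, the conclusion also holds under the time-varying clipping $\hat\pi_t\ge t^{-\eta}/2$, for any $\eta\in(0,1)$.

### 4.3 The role of feedback

One might attribute Theorem 3 to a final policy that overfits the data. The next result rules out this explanation. It allows any final policy and restricts only how the last actions are chosen.

**Theorem 4 (A final batch suffices).** Suppose that Assumption 1 holds and that $\hat\pi_{T-B}=\dots=\hat\pi_{T-1}$. The policy $\hat\pi_T$ may be any function of all $T$ observations. Then, for every $N$, there is an estimator whose mean squared error is at most $27(cB)^{-1/4}$ for all $\mu$.

Appendix S3 contains the proof. It combines sample amplification (Axelrod et al., 2020) with the usual analysis of online gradient descent (Cesa-Bianchi, Long and Warmuth, 1996). Theorems 3 and 4 together give a threshold.

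**Corollary 2 (The batch size threshold).** Let $N=T$, $c=T^{-\eta}$, and $B\asymp T^\beta$, where $0<\eta<1$ and $0\le\beta\le1$. If $\beta>\eta$, every clipped algorithm with batch size $B$ admits a uniformly consistent estimator. If $\beta<\eta$, some such algorithm does not.

Consistency is therefore decided by the exploration $cB$ in the last batch, although the whole log contains $cT=T^{1-\eta}$ exploratory draws per arm.

## 5 Concluding remarks

We have identified the minimax rate of on-policy evaluation under vanishing clipping. When there are too many contexts to evaluate all policies, some restriction on the algorithm is unavoidable. If that restriction is stability, cramming makes nearly optimal use of it.

Our lower bounds are worst-case and asymptotic. The hard algorithms know the horizon and are designed to defeat evaluation, and we make no such claim about Thompson Sampling or UCB. We also leave open the case of fully sequential algorithms with $c$ bounded away from zero. Our construction loses a fraction of the contexts at every merge, and it needs $c$ to vanish to keep the total loss small.

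## References

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society* 95.

Benaloh, J. and Leichter, J. (1990). Generalized secret sharing and monotone functions. *CRYPTO '88*.

Cesa-Bianchi, N., Long, P. M. and Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks* 7.

Chen, J. and Andrews, I. (2023). Optimal conditional inference in adaptive experiments. arXiv:2309.12162.

Elder, S. (2016). Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.

Feldman, V., Kale, S., Raman, V., Talwar, K. and Tewari, A. (2026). A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.

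Gastpar, M., Nachum, I., Shafer, J. and Weinberger, T. (2024a). Fantastic generalization measures are nowhere to be found. *ICLR*.

Gastpar, M., Nachum, I., Shafer, J. and Weinberger, T. (2024b). Which algorithms have tight generalization bounds? arXiv:2410.01969.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.

Jia, Z., Imai, K. and Li, M. L. (2024). Cramming contextual bandits for on-policy statistical evaluation. arXiv:2403.07031.

Korotkov, A. N. and Jordan, A. N. (2006). Undoing a weak quantum measurement of a solid-state qubit. *Physical Review Letters* 97.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Pardeshi, K., Wilder, B. and Singh, A. (2025). OEUVRE: Online unbiased variance-reduced loss estimation. arXiv:2510.22744.

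Talwar, K. (2026). Toward a theory of evaluability. arXiv:2611.10996.

Whitehouse, J., Brunskill, E. and Syrgkanis, V. (2026). Inference on the value of policy improvement in adaptive experiments. arXiv:2610.15789.

Zhan, R., Hadad, V., Hirshberg, D. A. and Athey, S. (2021). Off-policy evaluation via adaptive weighting with data from contextual bandits. *KDD*.

# Supplementary Appendix

## S1 Proof of Theorem 1

Given the past, the context, and the action, the second moment of a reward is at most 2.

**The plug-in estimator.** The error $\hat\mu_a(x)-\mu_a(x)$ is a sum of $T$ martingale differences, each with variance at most $2N/(cT^2)$. By Jensen's inequality,

$$\{\widehat V_{\rm plug}-V(\hat\pi_T)\}^2\le\frac1N\sum_{x,a}\{\hat\mu_a(x)-\mu_a(x)\}^2,$$

and the right side has expectation at most $4N/(cT)$.

**The crammed estimator.** Assumption 2 gives $W_0=0$, $W_T=\hat\pi_T$, and $0\le D_t\le2q$. The $t$th term of $\widehat V_{\rm cram}$ has mean $V(D_t)$ given $H_t$. Hence $\widehat V_{\rm cram}-V(\hat\pi_T)=M-V(D_T)$, where $M$ is a sum of martingale differences and $|V(D_T)|\le4q$.

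Fix $(x,a)$. If $D_t>0$, then $\hat\pi_t>q(T-t)$, and so $\hat\pi_T\le\hat\pi_t+q(T-t)\le2\hat\pi_t$. On every sample path, it follows that

$$\sum_{t:D_t>0}\frac{D_t^2}{\hat\pi_t}\le\sum_{t:D_t>0}\frac{4qD_t}{\hat\pi_T}\le4q .$$

Summing over the two arms and averaging over contexts gives $\mathbb EM^2\le16q$. The mean squared error is at most $(4\sqrt q+4q)^2\le64q$. $\square$

## S2 Proofs of Theorems 2 and 3

The upper bound in Theorem 2 follows from Theorem 1. One construction gives both lower bounds. Throughout, $T$ is large, and $o(1)$ terms are uniform in the other parameters.

### S2.1 Parameters

Put $d=\lceil\log^2T\rceil$ and $m=\lceil1/q\rceil$. We use an amplitude $\theta$ and a tolerance $\rho$, chosen in one of two ways.

- **Setting I (Theorem 2):** $\theta^2=d^{-20}\min\{N/(cT),q\}$, $\rho=d^{-6}$, and $B=1$.
- **Setting II (Theorem 3):** $\theta=1$, $\rho=0$, and $q=1$.

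We first remove two easy cases of Setting I. Consider the algorithm that plays arm 1 with probability $c$ and raises this probability to $1-c$ over its last $m$ updates. Let $\mu_0\equiv0$ and $\mu_1\equiv\pm\theta_0$, where $\theta_0^2=1/\{4(cT+m)\}$. The two laws of $H_T$ have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. The two final values differ by at least $\theta_0$. The two-point bound gives

$$\mathcal R_T\ge\frac{\theta_0^2}{8}\ge\frac1{96}\min\left\{\frac1{cT},q\right\}.$$

The last minimum is at least $1/T$. If $N<d^2$ or $\theta^2T<16d^2$, then $\min\{N/(cT),q\}$ exceeds it by a factor of at most $16d^{22}$, and Theorem 2 follows.

In both settings, we may therefore assume

$$N\ge d^2,\quad\theta^2T\ge16d^2,\quad B\le T/d,\quad\max\left\{cB,\ \frac{\theta^2cT}N,\ \theta^2(m-1)\right\}\le d^{-20}.\tag{S1}$$

### S2.2 The prior

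We group contexts into *cells*, and cells into nested *boxes*. Every box has a level and is either heavy or light.

- At level 0, a heavy box has $d$ cells and a light box has one cell.
- At level $j\ge1$, a heavy box consists of $d$ *pairs*. Each pair has one heavy and one light box of level $j-1$.
- At level $j\ge1$, a light box consists of one heavy box of level $j-1$.

The level $j-1$ boxes in a level $j$ box are its *parts*. The light box of a pair is the key described in Section 1.

Let $n_j$ and $\ell_j$ be the numbers of cells in heavy and light boxes of level $j$. Then $n_j=d(n_{j-1}+\ell_{j-1})$ and $\ell_j=n_{j-1}$. By induction, $d\le n_j/\ell_j\le d+1$ and $\ell_j\ge d^j$.

Let $J$ be the largest integer with $n_J\le\min\{N,\theta^2T/16\}/d$, which exists by (S1). The *root* is a heavy box of level $J$, and we consider only the boxes within it. The boxes of each level partition its $n=n_J$ cells. We have

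$$n>\frac{\min\{N,\theta^2T/16\}}{2d^2},\qquad J\le\frac{\log T}{\log d},\tag{S2}$$

and there are at most $(J+1)n\le T$ boxes. Assign $\lfloor N/n\rfloor$ contexts to each cell. A cell then has probability $\omega$, where $1-1/d\le n\omega\le1$.

A *labelling* gives each box $v$ a sign $b(v)\in\{-1,1\}$, subject to two rules at levels $j\ge1$:

- a light box has the same sign as its part;
- the two signs in each pair of a heavy box $v$ have product $b(v)$.

Draw a labelling uniformly. Set $\mu_0\equiv0$, and set $\mu_1(x)=\theta b(v)$, where $v$ is the level 0 box containing $x$. On contexts outside the root, set $\mu_1=\theta$. Then $V_{\max}-V_{\min}=\theta$.

### S2.3 The algorithm

**Switching.** A *probe* is a round with $A_t=1$. Before each round, the algorithm declares every context *on* or *off*. It moves the probe probability toward $1-c$ if the context is on, and toward $c$ if it is off. The step is $q$, or smaller if the target is reached. All probabilities start at $c$.

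Assumptions 1 and 2 thus hold. A context is at its target in the $m$th consecutive round with the same status. We regard $\hat\pi_T$ as the policy for a fictitious round $T+1$.

**Evidence.** The algorithm assigns to each box $v$ a *pattern* $g_v$, a function with values in $\{-1,0,1\}$ that vanishes outside $v$. Contexts with $g_v\ne0$ are *members* of $v$. At level 0, $g_v=1$ on $v$. Define

$$L_v(t)=\theta\sum_{i\le t}A_i\,g_v(X_i)R_i .$$

A box of level $j$ is *blank* if $|L_v|\le\rho$ at the end of stage $j$ below.

**Periods.** For $1\le j\le J$, let $w_j$ be the smallest multiple of $B$ that is at least $d/(\theta^2\omega\ell_{j-1})$. A box $v$ of level $j-1$ or $j$, with $|v|$ cells, satisfies

$$d\le\theta^2\omega|v|w_j\le2d^3+B.\tag{S3}$$

**Algorithm 1.** Contexts are off unless stated otherwise. All contexts are off in the last $m-1$ rounds of each reading or erasing period.

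1. *Stage 0.* Wait, leaving exactly enough rounds for the steps below.
2. *Stage $j=1,\dots,J$.* Treat all boxes $v$ of level $j$ simultaneously.
   - *Selection.* If $v$ is light, keep its part. If $v$ is heavy, then in each pair keep the heavy box if it is blank, and otherwise keep the light box. The other box of the pair is *read*.
   - *Reading period ($w_j$ rounds).* Turn on the members of every read box $r$. Let $\hat b(r)$ be the sign of the change in $L_r$ over this period, with ties set to $1$.
   - *Merging.* If $v$ is light, it inherits the pattern of its part. If $v$ is heavy, then for each pair with kept box $u$ and read box $r$, set $g_v=\hat b(r)g_u$ on $u$ and $g_v=0$ on $r$.
   - *Erasing period ($w_j$ rounds, Setting I only).* Keep the members of $v$ on until $L_v$ first reaches or crosses zero.
3. *Final step.* Let $s$ be the more frequent nonzero value of $g_{\rm root}$, with ties set to $1$. Turn on the contexts with $g_{\rm root}=s$ in the last $m-1$ rounds and in round $T+1$.

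Steps 2 and 3 take at most $3dn/\theta^2+2JB+m\le T/2$ rounds, so the schedule fits. In Setting II, every period has a length divisible by $B$, so the algorithm has batch size $B$.

The *core* of a period omits its first and last $m-1$ rounds. By (S1) and $w_j\ge d/\theta^2$, it has at least $w_j/2$ rounds.

### S2.4 Completing the proofs

In the *ideal run*, each guess $\hat b(r)$ is replaced by the true sign $b(r)$. By induction on the level, we then have

$$\mu_1(x)=\theta\,b(v)g_v(x)\quad\text{for every member }x\text{ of }v.\tag{S4}$$

The *transcript* of the ideal run consists of $H_T$ and the signs of all read boxes. Appendix S4 proves the following lemmas.

**Lemma 1.** Given the transcript, the posterior is supported on two labellings. Their mean functions are $\pm\theta g_{\rm root}$ on the members of the root and agree elsewhere. Their posterior odds are $\exp\{2L_{\rm root}(T)\}$.

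**Lemma 2.** In the ideal run, with probability $1-o(1)$, the members of every box make up at least a fraction $1-2/\log d$ of that box, and $|L_{\rm root}(T)|\le2d^{-6}$.

**Lemma 3.** The actual and ideal runs can be coupled so that their histories and final policies agree with probability $1-o(1)$.

Consider the ideal run on the event of Lemma 2, which is determined by the transcript. By Lemma 1, each of the two labellings has posterior probability $1/2+o(1)$.

Let $f_s$ and $f_{-s}$ be the probabilities of the context sets $\{g_{\rm root}=s\}$ and $\{g_{\rm root}=-s\}$. Then $f_s\ge f_{-s}$ and $f=f_s+f_{-s}=1-o(1)$. The two possible values of $V(\hat\pi_T)$ differ by

$$2\theta\{(1-c)f_s-cf_{-s}\}\ge\theta(1-2c)f=\theta\{1-o(1)\}.$$

The posterior variance is therefore at least $\theta^2\{1/4-o(1)\}$. The same lower bound holds for the prior-averaged risk of every estimator, even one that sees the whole transcript.

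We may restrict estimators to $[-\theta,\theta]$, so the loss is at most $4\theta^2$. Lemma 3 then transfers the bound to the actual run. This proves Theorem 2, because $d^{-20}/5\ge(\log T)^{-45}$. It also proves Theorem 3(c).

Now let $\theta=1$. If $b({\rm root})=s$, the final policy selects the better arm with probability $1-c$ on every member of the root. Thus $V_{\max}-V(\hat\pi_T)\le c+1-f$. If $b({\rm root})=-s$, the same bound holds for $V(\hat\pi_T)-V_{\min}$. Each case has posterior probability $1/2+o(1)$, so Lemma 3 gives parts (a) and (b). $\square$

**Time-varying clipping.** Take $B=1$, $N=T$, and $c=2T^{-\eta}/(1-\eta)$. After stage 0, we have $t\ge T/2$ and so $c\ge t^{-\eta}/2$. During stage 0, replace $c$ by $p_t=\max\{(t\vee1)^{-\eta}/2,c'\}$, choosing $c'\le c$ to preserve the expected number of probes.

The timing of these probes carries no information about $\mu$ and is not used later, so only their number matters. A sum of independent Bernoulli variables with means $p_t$ is within total variation distance $\sum p_t^2/\sum p_t$ of the Poisson law with the same mean (Barbour and Hall, 1984). This ratio is $o(1)$ for both schedules, and the conclusions of Theorem 3 are unchanged.

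## S3 Proof of Theorem 4

If $cB<1$, the estimator zero suffices. Otherwise put $\gamma=(cB)^{-1/2}\le1$.

Condition on $H_{T-B}$ and write $\bar\pi=\hat\pi_{T-B}$. The last batch $Z=(Z_1,\dots,Z_B)$ is i.i.d. with some density $P$. Let $G$ be the corresponding density with uniform actions. Let $G_0$ be the density with uniform actions and $\mu\equiv0$, which we can simulate.

**Withholding observations.** Mark each $Z_i$ independently with probability $1/\{2B\bar\pi(X_i,A_i)\}\le1/2$. Replace each marked observation by an independent draw from $G_0$, and call the result $Z'$. The number $k$ of marks is binomial with parameters $B$ and $1/B$. Given $Z'$ and the marks, the withheld observations are i.i.d. from $G$.

The entries of $Z'$ are i.i.d. with density $P'=P+(G_0-G)/B\ge P/2$. Direct integration gives

$$\chi^2(P'\Vert P)=\frac1{B^2}\sum_{x,a}\frac{e^{\mu_a(x)^2}-1}{4N\bar\pi(x,a)}\le\frac1{cB^2}.$$

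By Pinsker's inequality, the laws of $Z'$ and $Z$ are within total variation distance $\gamma$. Moreover, $\mathbb E(k\mid Z')=B^{-1}\sum_iG_0(Z_i')/P'(Z_i')$ has mean one and variance at most $(2/B)\int G_0^2/P\le e\gamma^2$. Hence

$$\mathbb E\,|\mathbb E(k\mid Z')-1|\le2\gamma.\tag{S5}$$

**The estimator.** Write $\langle f,g\rangle=N^{-1}\sum_{x,a}f(x,a)g(x,a)$, and let $\pi_Z$ be the final policy when the last batch is $Z$. Set $\lambda=\sqrt\gamma$. We define randomized estimates $f_j(Z)$ of $\mu$ recursively, starting from $f_0=0$.

To compute $f_{j+1}(Z)$, form $Z'$ and compute $f'=f_j(Z')$ with fresh randomness. Then set

$$Y=\sum_{i\text{ marked}}2\pi_{Z'}(X_i,A_i)\{R_i-f'(X_i,A_i)\},$$

and let $f_{j+1}(Z)$ be $f'+\lambda Y\pi_{Z'}$, truncated coordinatewise to $[-1,1]$. With $M=\lceil1/\gamma\rceil$, the estimator is

$$\widehat V=\frac1M\sum_{j=0}^{M-1}\langle\pi_Z,f_j(Z)\rangle .$$

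**Its risk.** Define $\Phi_j=\mathbb E\Vert f_j(Z)-\mu\Vert^2$ and $E_j=\mathbb E\langle\pi_Z,\mu-f_j(Z)\rangle^2$. Let $\xi=\langle\pi_{Z'},\mu-f'\rangle$.

Given $Z'$, $f'$, and the marks, $Y$ has mean $k\xi$ and second moment at most $10k^2$. Since $\Vert\pi_{Z'}\Vert\le1$, $\mathbb Ek^2\le2$, and truncation cannot increase the distance to $\mu$,

$$\Phi_{j+1}\le\mathbb E\Vert f'-\mu\Vert^2-2\lambda\mathbb E(k\xi^2)+20\lambda^2 .$$

We have $\Vert f'-\mu\Vert^2\le8$ and $\xi^2\le4$. The total variation bound and (S5) therefore give $\mathbb E\Vert f'-\mu\Vert^2\le\Phi_j+8\gamma$ and $\mathbb E(k\xi^2)\ge E_j-12\gamma$. Summing over $j$ and using $\Phi_0\le2$, we obtain

$$\frac1M\sum_{j=0}^{M-1}E_j\le\frac1{\lambda M}+\frac{4\gamma}\lambda+12\gamma+10\lambda\le27\sqrt\gamma .$$

By Jensen's inequality, the left side bounds the mean squared error of $\widehat V$. $\square$

## S4 Lemmas and their proofs

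Unless stated otherwise, we consider the ideal run. Generate the actions as $A_t=\mathbb I\{U_t\le\hat\pi_{t-1}(X_t,1)\}$, with independent uniform variables $U_t$.

We use one elementary bound. Let $I_t\in\{-1,0,1\}$ be determined before $\epsilon_t$ is drawn, and suppose that $\theta^2\,\mathbb E\sum_t|I_t|\le\delta$. Splitting each reward into its mean, which has size at most $\theta$, and its noise gives

$$\mathbb E\Big|\theta\sum_tI_tR_t\Big|\le\delta+\sqrt\delta.\tag{S6}$$

### S4.1 Proof of Lemma 1

The transcript specifies one box in each pair, together with its sign. Given the sign of the root, the labelling rules then determine all other signs from the top down. Thus exactly two labellings are compatible with the transcript.

Changing the sign of a box changes the signs of its kept parts and leaves everything inside its read parts unchanged. The two mean functions therefore differ exactly on the members of the root, where they are given by (S4).

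The two labellings have equal prior probability. Under either one, the density of the transcript is

$$\prod_{t=1}^TN^{-1}\,\hat\pi_{t-1}(X_t,A_t)\,\phi\{R_t-\mu_{A_t}(X_t)\},$$

where $\phi$ is the standard normal density. The action probabilities are functions of the transcript, so they cancel in the ratio. What remains is $\exp\{2\theta\sum_tA_tg_{\rm root}(X_t)R_t\}$. $\square$

### S4.2 Proof of Lemma 2

**Step 1: Regular boxes.** Put $\kappa_0=\theta^2Td/n$, and $\kappa_j=4d^3+2B$ for $j\ge1$. By (S3), the expected number of rounds in stage $j$ whose context lies in a given level $j$ box is at most $\kappa_j/\theta^2$. The choice of $n$, together with (S1) and (S2), gives

$$\kappa_j\ge d,\qquad c\kappa_j\le32d^{-17}.$$

Call a level $j$ box $v$ *regular* if:

- (i) at least half of its contexts are members;
- (ii) at most $2\kappa_j/\theta^2$ rounds of stage $j$ have their context in $v$;
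- (iii) if stage $j$ has an erasing period, at least $d/(8\theta^2)$ rounds in its core have a member of $v$ as their context.

The member set is fixed at the start of stage $j$. If (i) holds, the count in (iii) is binomial with mean at least $d/(4\theta^2)$. Chernoff's bounds then show that (ii) or (iii) fails with probability at most $2e^{-d/32}$.

Let $\mathcal C$ be the event that every box satisfying (i) is regular. There are at most $T$ boxes, so $\mathbb P(\mathcal C)=1-o(1)$.

**Step 2: One stage.** Call a box *ready* if all of its kept parts are blank. Level 0 boxes are ready. A box has an *accident* if it is regular and ready but not blank.

Condition on the labelling, on everything before stage $j$, and on the contexts of stage $j$. This determines which level $j$ boxes are regular and ready. The evolution of each level $j$ box depends only on the variables $(U_t,\epsilon_t)$ in rounds whose context lies in that box. Accidents at level $j$ are thus conditionally independent. We claim that each has conditional probability at most

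$$p=d^{-3/2}.$$

Fix a regular and ready box $v$. At the start of the stage, $|L_v|\le d\rho$, because $L_v$ is a signed sum over at most $d$ blank parts.

Call a probe of a member *stray* if the member is off in that round. The members start the stage at probability $c$ and are switched off at most once. Hence $\theta^2$ times the expected number of stray probes is at most

$$2c\kappa_j+\theta^2(m-1)\le d^{-16}.\tag{S7}$$

In Setting II, $L_v$ starts at zero and can change only through a stray probe. The claim follows from (S7).

In Setting I, (S6), (S7), and Markov's inequality show that the stray probes in any one period change $L_v$ by more than $\rho/2$ with probability at most $4d^{-2}$. This proves the claim at level 0. At higher levels, it shows that erasing starts with $|L_v|\le2\tau$, where $\tau=d^{-5}$, except with probability $4d^{-2}$. By symmetry, suppose that this starting value is positive.

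By (S4), successive probes of members change $L_v$ by independent $\mathcal N(b(v)\theta^2,\theta^2)$ variables. Extend this sequence independently beyond the last probe. Its partial sums can be represented as $b(v)u+\mathsf W(u)$ at the times $u=\theta^2,2\theta^2,\dots$, where $\mathsf W$ is a standard Brownian motion.

Let $k=\lceil\tau/\theta^2\rceil$. Since $\theta^2\le d^{-20}$, we have $k\theta^2\le2\tau$. Consider three events.

1. The Brownian motion reaches $-5\tau$ by time $\tau$. By the reflection principle, this fails with probability at most $5\sqrt\tau=5d^{-5/2}$.
2. Its oscillation on each of the first $k$ intervals of length $\theta^2$ is at most $\rho/4$. Since $k\le T$ and $\rho^2/\theta^2\ge d^8$, this fails with probability at most $2Te^{-d^8/128}$.
3. At least $k$ of the core rounds counted in (iii) have $U_t\le1/2$. Since $k\le d/(32\theta^2)$, this fails with probability at most $e^{-d/64}$.

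On the first two events, the walk falls to at most $2\tau+2\tau-5\tau+\rho/4<0$ within $k$ steps. Its overshoot at the first crossing is at most $\theta^2+\rho/4\le\rho/2$. On the third event, this crossing occurs by the end of the core. Otherwise the members would have stayed on and received $k$ probes.

All later probes in the period are stray. They change $L_v$ by at most $\rho/2$, except with probability $4d^{-2}$. Outside these exceptional events, $v$ is blank. Their probabilities sum to at most $p$, which proves the claim.

**Step 3: Accidents do not spread.** Order the boxes by level, and arbitrarily within a level. Given all earlier accident indicators, each accident has probability at most $p$. On an enlarged probability space, we can therefore *mark* the boxes independently with probability $p$ so that every box with an accident is marked.

Recursively, call a box *bad* if any of the following holds:

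- it is marked;
- it is light and its part is bad;
- it is heavy and both boxes in one of its pairs are bad.

Badness is independent across disjoint boxes. By induction, a heavy box is bad with probability at most $2p$ and a light box with probability at most $3p$, because $p+d(2p)(3p)\le2p$.

A heavy box thus has at least $\log T$ bad heavy parts with probability at most $(2dp)^{\log T}\le T^{-2}$. Let $\mathcal E$ be the event that this happens for no box. Then $\mathbb P(\mathcal E)=1-o(1)$.

On $\mathcal C\cap\mathcal E$, we prove two statements by induction on $j$:

- every level $j$ box has member fraction at least $1-j(1+\log T)/d$;
- every level $j$ box that is not bad is blank.

At level 0, the fraction is one. A light box inherits the fraction of its part. A heavy box keeps all but at most $\log T$ of its heavy parts, and $n_j\le(d+1)n_{j-1}$. Its fraction is therefore at least $(d-\log T)/(d+1)$ times the previous bound. This gives the first statement. By (S2), the bound is at least $1-2/\log d\ge1/2$, so every level $j$ box is regular.

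Now suppose that a level $j$ box is not bad. If it is light, its part is not bad and hence is blank. If it is heavy, consider any of its pairs. Either the heavy box is blank and is kept, or it is bad, in which case the light box is not bad, is blank, and is kept. Thus the box is ready, as is every level 0 box. Being unmarked, it has no accident, so it is blank.

**Step 4: The root.** The root is bad with probability at most $2p$, so it is blank with probability $1-o(1)$. The final step has at most $m-1$ probes. By (S1) and (S6), they change $L_{\rm root}$ by more than $d^{-6}$ with probability at most $2d^{-4}$. $\square$

### S4.3 Proof of Lemma 3

Drive both runs with the same labelling and the same variables $(X_t,U_t,\epsilon_t)$. They agree as long as every guess $\hat b(r)$, computed in the ideal run, is correct.

Consider a box $r$ read in stage $j$, at least half of whose contexts are members. Let $M$ be the number of probes of its members during the reading period. By (S3), $M$ dominates a binomial variable with mean at least $d/(8\theta^2)$. Hence $\theta^2M\ge d/16$, except with probability $e^{-d/64}$.

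The probe probabilities in this period do not depend on its rewards. Given $M$ and the labelling, (S4) shows that the change in $L_r$ has law $\mathcal N(b(r)\theta^2M,\theta^2M)$. Its sign is wrong with probability at most $e^{-\theta^2M/2}$.

Each such guess is therefore wrong with probability at most $2e^{-d/64}$, and $2Te^{-d/64}=o(1)$. By Lemma 2, all boxes have the required member fraction with probability $1-o(1)$. $\square$
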